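# Bidding for the right to reject: Does morality amplify rejections in the Ultimatum Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juan-Bartroli and Rivero-Wildemauwe (2025) find that, at fixed beliefs, Kantian morality amplifies spite in the Ultimatum Game. I solve their model for a heterogeneous population with correct beliefs, undominated rejection thresholds and offers of at most half the pie. An equilibrium exists whenever spite is bounded and morality is bounded away from one. If the best selfish offer against individuals' preferred thresholds is unique, no equilibrium has more rejections than an amoral population with the same preferred thresholds. With a common degree of morality and a regular distribution of spite, the equilibrium is unique and works like an auction: individuals raise their own offers in order to reject other offers without hypocrisy. This competition initially outweighs amplification. If the amoral proposer's problem has a unique, smooth, nondegenerate interior optimum, morality of small order $\varepsilon$ lowers the rejection rate by at least order $\varepsilon^{2/3}$ in every equilibrium. The exponent is sharp. An example shows that amplification can prevail at larger degrees of morality.

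**JEL codes:** C72, C78, D44, D91

## 1 Introduction

People who turn down a deal as unfair can be asked whether they would have offered a better one. The Ultimatum Game (UG) of Güth et al. (1982), played before roles are assigned, makes this question explicit. Each individual chooses both an offer and the smallest offer he will accept.

Juan-Bartroli and Rivero-Wildemauwe (2025), henceforth JR, study this game with individuals who are spiteful when behind and who care about what would happen if others copied their strategy. They conclude that spite causes rejections and that morality amplifies it. Their main analysis holds beliefs fixed. Among their reasons are that, with identical individuals, equilibria are numerous and contain no rejections.

In this paper, I ask whether a more moral population rejects more often once its members respond to one another. The question arises from a particular feature of JR's preferences. A moral individual loses utility if his threshold exceeds his own offer. He can therefore reject an offer without this loss only by offering more himself. Since other spiteful individuals reason in the same way, the price of rejecting is set by competition.

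**Results:** Call the threshold that an individual would choose, if his own offer were irrelevant, his *standard*. Throughout, thresholds are undominated and choices do not exceed half the pie.

First, an equilibrium exists for every distribution of types with bounded spite and morality bounded away from one (Proposition 1). Suppose that the best selfish offer against the distribution of standards is unique. Then it remains the best selfish offer in every equilibrium, and rejections are at most as frequent as in an amoral population with the same standards. Thus morality can add rejections only by raising standards.

Second, with a common degree of morality and a regular distribution of spite, the equilibrium is unique (Proposition 2). The least spiteful individuals make a common offer. The next group outbids them, and one another, with thresholds equal to their offers. The most spiteful may give up on consistency and make the lowest offer. Under risk neutrality the bids have a closed form.

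Third, a little morality *reduces* rejections, even after counting its effect on standards (Proposition 3). This holds if the amoral proposer's problem has a unique, smooth, nondegenerate interior optimum. Morality of order $\varepsilon$ raises standards by $O(\varepsilon)$, but it lowers the rejection rate by at least order $\varepsilon^{2/3}$. Morality may be heterogeneous and correlated with spite. When it is common and spite has interval support, I obtain the exact leading term. The result is local, and Section 4.2 shows that its sign can reverse at higher degrees of morality.

**Related literature:** The closest work is JR, whose Proposition 1 divides best responses into three regions. Their Appendix B extends Alger and Weibull (2012) and treats equilibria among identical individuals. Here the three regions appear within one population, with boundaries and beliefs determined together. The moral term is due to Alger and Weibull (2013), and Juan-Bartroli and Karagözoğlu (2024) apply it to the Divide-the-Dollar game. Fosgerau and Weibull (2026) prove existence and uniqueness with heterogeneous morality in a consumer market. Optimal strategies in their baseline model are dominant, so the competition studied here is absent.

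Equilibrium rejections under privately known social preferences are familiar from Fehr and Schmidt (1999) and Bolton and Ockenfels (2000). The former provide my amoral benchmark. In Levine (1998), dispersed offers also signal the proposer's type. No signaling takes place here.

Page and Nowak (2002) impose that some players' offers equal their thresholds, and show that evolution then favors fair offers. The upward pressure created by this link is their idea. In the present model, individuals choose whether to accept the link. Çelen et al. (2017) connect rejections to one's own hypothetical offer through blame. My proofs borrow sorting arguments from auction theory (Myerson, 1981), the distributional formulation of Mas-Colell (1984), and the method of excluding ties in a limit of approximating games (Athey, 2001).

**Outline:** Section 2 sets out the model, and Section 3 solves it. Section 4 compares amplification with competition, and Section 5 concludes. Appendix A contains the proofs.

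## 2 Theoretical Framework

### 2.1 The Ultimatum Game

Two individuals are drawn independently from a continuum to divide a pie $w>0$. Before learning his role, each chooses an offer $x_1$ and a threshold $x_2$ in $X=[0,w/2]$. An offer is implemented if it is at least the responder's threshold. Otherwise both receive zero. The restriction to $X$ plays the role of JR's Assumption 2.

Let $H$ be the distribution of offers and $F$ the distribution function of thresholds. The *rejection rate* is $R=\int(1-F)\,dH$.

### 2.2 Preferences

An individual has a privately known degree of spite $\alpha$ and degree of morality $\kappa$. He evaluates money with a function $v$.

**Assumption 1.** *The distribution of $(\alpha,\kappa)$ has compact support in $[0,\infty)\times[0,1)$. The function $v$ is continuous and concave on $[0,w]$, with $v(0)=0$. On $(0,w]$ it is twice continuously differentiable, with $v'>0$.*

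Assumption 1 is maintained throughout. Write
$$a=\frac{\alpha}{1-\kappa},\qquad k=\frac{\kappa}{1-\kappa},\qquad D(x)=v(w-x)-v(x),\qquad S(x)=v(w-x)+v(x).$$
I also refer to $(a,k)$ as the type. On $X$, the function $S$ is concave, nondecreasing and at least $v(w)$. The expected utility in JR's equation (2), divided by $1-\kappa$, is
$$v(w-x_1)F(x_1)+\int_{[x_2,w/2]}\big[v(y)-aD(y)\big]\,dH(y)+kS(x_1)\mathbf 1_{\{x_1\ge x_2\}}.\tag{1}$$
The three terms are the proposer's payoff, the responder's payoff net of spite, and the weighted payoff from meeting one's own strategy.

The function $\psi=v/D$ increases strictly from $0$ to $\infty$ on $[0,w/2)$. The individual's *standard* is $t=\psi^{-1}(a)$, the offer at which the integrand in (1) changes sign. This is JR's $\underline{x_2}$. For $\alpha>0$ it increases with $\kappa$, which is the amplification effect. Let $G$ be the distribution function of standards.

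Fix an offer $x_1$. Among thresholds $x_2\le x_1$, the choice $\min\{x_1,t\}$ weakly dominates all others. Any threshold $x_2>x_1$ other than $t$ is weakly dominated by $t$. I exclude these dominated thresholds.

**Definition 1** (*Equilibrium*). An equilibrium is a joint distribution of types and strategies with the given type marginal. Almost every individual maximizes (1) against the induced $F$ and $H$, and has $x_2\in\{t,\min\{x_1,t\}\}$.

Statements about individuals are understood up to a null set.

## 3 Theoretical Results

Section 3.1 establishes two properties of every equilibrium. Section 3.2 gives existence and uniqueness. Section 3.3 derives observable implications.

### 3.1 Preliminary Analysis

**Definition 2** (*Three behaviors*). An individual is *unconstrained* if $x_2=t\le x_1$, *constrained* if $x_2=x_1<t$, and a *hypocrite* if $x_1<x_2=t$. In the first two cases he is *consistent*.

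These behaviors correspond to JR's Regions 1, 2 and 3. Define
$$\Pi_F(x)=v(w-x)F(x),\qquad \ell_a(y)=\max\{aD(y)-v(y),0\},\qquad L_a(x)=\int_{[x,w/2]}\ell_a\,dH,$$
and let $\Pi_G(x)=v(w-x)G(x)$. Here $\ell_a(y)$ is the loss from accepting $y$. It is positive exactly when $y<t$.

Subtract from (1) the responder's payoff at threshold $t$, which does not depend on the individual's choice. A hypocrite who offers $x$ then obtains $\Pi_F(x)$. A consistent individual who offers $x$ obtains
$$U_{a,k}(x)=\Pi_F(x)+kS(x)-L_a(x).\tag{2}$$
Only constrained individuals depart from their standards, so
$$F(x)-G(x)=\text{mass of constrained individuals with }x_1\le x<t.\tag{3}$$

**Lemma 1.** *In equilibrium, let a constrained individual of type $(a',k')$ offer $x$. Then:*

1. *$H(\{x\})=0$.*
2. *$L_a(x)<L_{a'}(x)$ whenever $0\le a<a'$.*
3. *$U_{a,k}(y)<U_{a,k}(x)$ whenever $y>x$, $0\le a<a'$ and $k\le k'$.*

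Part 1 drives the competition. A constrained individual never ties with a positive mass of others, since a slightly higher offer would let him reject them all.

**Lemma 2.** *Suppose that $0\le k_0\le k$ for all individuals. In equilibrium, $\Pi_F+k_0S$ and $\Pi_G+k_0S$ have the same maximum and the same maximizers, and $F=G$ at each maximizer. If the maximizer is unique, no consistent individual offers less.*

### 3.2 The equilibrium

**Assumption 2.** *$\Pi_G$ has a unique maximizer $x_s$.*

Write $\Pi^*=\Pi_G(x_s)$. The population's *amoral twin* replaces each type $(a,k)$ by $(a,0)$, which preserves standards. By Lemmas 1 and 2, everyone in the twin offers $x_s$ and uses his standard as threshold. Its rejection rate is $1-G(x_s)$.

**Proposition 1.** *An equilibrium exists. Under Assumption 2, every equilibrium has the following properties.*

1. *$\Pi_F$ has maximum $\Pi^*$, attained only at $x_s$.*
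2. *No one offers less than $x_s$, and hypocrites offer exactly $x_s$.*
3. *If $\sigma$ is the mass of consistent individuals with $t>x_s$, then*
$$R\le 1-G(x_s)-\sigma^2/2.\tag{4}$$

For uniqueness, I let individuals differ only in spite. This is a natural benchmark, since the degrees of morality in JR's three-type estimates are close together (0.26, 0.22 and 0.19). Write $W_G=\Pi_G+kS$ and $W_F=\Pi_F+kS$.

**Assumption 3.** *All individuals have the same $\kappa\in(0,1)$. The distribution $G$ is continuous and its support is an interval. The function $W_G$ has a unique maximizer $m$, and a negative left derivative at every $x>m$ with $W_G(x)\ge\Pi^*$.*

The derivative condition holds, for instance, if $W_G$ is concave to the right of $m$. Since $S$ is nondecreasing, $m\ge x_s$. Index individuals by their *rank* $r=G(t)$, which is uniform on $[0,1]$. Let $a(r)$ and $t(r)$ be the corresponding values, and put $p=G(m)$.

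**Proposition 2.** *Under Assumptions 2 and 3, the equilibrium is unique. If $p=1$, everyone plays $(m,t)$. If $p<1$, rank $r$ plays*
$$(x_1,x_2)=\begin{cases}(m,\,t(r)) & r\le p\quad\text{(unconstrained)},\\ (\xi(r),\,\xi(r)) & p<r<q\quad\text{(constrained)},\\ (x_s,\,t(r)) & r>q\quad\text{(hypocrite)}.\end{cases}$$
*Here $q\in(p,1]$ and the continuous function $\xi:[p,q]\to[m,w/2]$ are the unique pair such that*
$$r\,v(w-\xi(r))+kS(\xi(r))=W_G(m)-\int_p^r\ell_{a(s)}(\xi(s))\,ds,\tag{5}$$
*where the right side exceeds $\Pi^*$ on $[p,q)$ and equals $\Pi^*$ at $q$ if $q<1$. The function $\xi$ is strictly increasing, with $\xi(p)=m$.*

Equation (5) is the payment identity of an auction. By offering $\xi(r)$, an individual can consistently reject the offers of all lower ranks. The price is the fall in $W_F$, and the price of passing rank $s$ is that rank's own loss from accepting $\xi(s)$. Bidding stops when the price reaches the cost of hypocrisy, $W_G(m)-\Pi^*$, or when no bidders remain.

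**Corollary 1.** *Let $v(x)=x$. Under Assumptions 2 and 3 with $p<1$, we have $m=x_s$ and*
$$\xi(r)=\frac w2-\Big(\frac w2-x_s\Big)\exp\Big(-2\int_p^r\frac{1+a(s)}{s}\,ds\Big).\tag{6}$$
*The same strategies, with $q=1$, form the unique equilibrium under heterogeneous morality if every $\kappa$ exceeds $1/3$ and $G$ meets these hypotheses for $k=1$.*

### 3.3 Relation with experimental results

Proposition 2 produces dispersed offers among individuals with the same beliefs and the same morality. Among consistent individuals, offers and thresholds rise together. This agrees with the positive correlation reported by Candelo et al. (2019). The highest offers come from the most spiteful individuals who remain consistent. If $q<1$, slightly more spite sends the offer down to $x_s$.

The equilibrium also ties the rejection rate to observable shares.

**Corollary 2.** *Under Assumptions 2 and 3 with $p<1$, let $d=q-p$ be the share whose offer equals their threshold. Then*
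$$R=q(1-p)+(1-q)\big(1-G(x_s)\big)-d^2/2.\tag{7}$$
*If there are no hypocrites, $R=d-d^2/2\le 3/8$.*

Finally, the thresholds of constrained individuals understate their standards. Under risk neutrality, (6) gives the correction $1+a(r)=r\xi'(r)/(w-2\xi(r))$. This parallels the recovery of values from first-price bids in Guerre et al. (2000).

## 4 Amplification versus competition

Proposition 1 holds standards fixed. I now hold spite fixed, so that morality both raises standards and starts the bidding.

### 4.1 Small degrees of morality

Let $\kappa=\varepsilon\theta$, where $(\alpha,\theta)$ has a fixed distribution with compact support in $[0,\infty)\times[0,1]$ and $\Pr(\theta>0)>0$. Let $G_0$ be the distribution of standards at $\varepsilon=0$, and let $\Pi_0(x)=v(w-x)G_0(x)$.

**Assumption 4.** *Spite is atomless, and $\Pi_0$ has a unique maximizer $x_0\in(0,w/2)$. On a neighborhood $N$ of $\psi(x_0)$, spite has a conditional density $f(\alpha\mid\theta)>0$, with $f$ and $\partial f/\partial\alpha$ continuous on $N\times[0,1]$. Finally, $\Pi_0''(x_0)<0$.*

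Without morality, the rejection rate is $R_0=1-G_0(x_0)>0$. Put
$$g=G_0'(x_0),\quad c=-\Pi_0''(x_0),\quad \lambda=D(x_0)\psi'(x_0),\quad \gamma=\Big(\frac{6\,v(w-x_0)S(x_0)}{\lambda c}\Big)^{1/3}.$$

**Proposition 3.** *Let Assumption 4 hold.*

1. *There is $b>0$ such that, for all sufficiently small $\varepsilon>0$, every equilibrium satisfies*
$$R\le R_0-b\,\varepsilon^{2/3}.$$
2. *Suppose also that $\theta\equiv1$, so that $\kappa=\varepsilon$, and that the support of $\alpha$ is an interval. For small $\kappa>0$ the equilibrium is unique. As $\kappa\to0$,*
$$d\sim g\gamma\,\kappa^{1/3},\qquad \xi(q)-x_0\sim\gamma\,\kappa^{1/3},\qquad R_0-R\sim\tfrac12g^2\gamma^2\,\kappa^{2/3}.$$

Intuitively, bidding begins at the peak of the proposer's objective, where raising an offer is cheap. A bidder at distance $r-p$ from the start falls short of his standard by only order $(r-p)^2$. Passing $d$ bidders therefore costs order $d^3$. Hypocrisy costs order $\kappa$, so order $\kappa^{1/3}$ of the population bids. Two bidders agree half of the time, whereas in the amoral twin they never do. This saves $d^2/2$ rejections, while amplification changes the rejection rate by only $O(\kappa)$.

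Even the average threshold can fall, although every positive standard rises.

**Corollary 3.** *In the setting of Proposition 3(2), let $v(x)=x$ and $x_0<7w/16$. For small $\kappa>0$, the mean rejection threshold is strictly lower than at $\kappa=0$.*

These results do not contradict JR's Corollary 2, which varies one individual's morality at fixed beliefs. They show that it does not carry over to a change in the morality of the population.

### 4.2 An example

Let $v(x)=x$ and $w=1$. Let $\alpha=\frac34r^6$ with $r$ uniform on $[0,1]$, and let $\kappa<1/4$ be common. The largest value of $a$ is $\bar a=3/(4(1-\kappa))<1$. At the standard associated with $a\le\bar a$, the function $\Pi_G$ equals $\bar a^{-1/6}h(a)$, where
$$h(a)=a^{1/6}\frac{1+a}{1+2a},\qquad \frac{h'(a)}{h(a)}=\frac{(1-a)(1-2a)}{6a(1+a)(1+2a)}.$$
Above the highest standard, $\Pi_G(x)=1-x$. Hence Assumptions 2 and 4 hold, as does Assumption 3 for $\kappa>0$. We have $x_s=1/4$ and $p=(2(1-\kappa)/3)^{1/6}$.

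Since $\xi(q)\le t(q)$, the left side of (5) at $q$ is at least $\Pi_G(t(1))+k$. Moreover,
$$\Pi^*-\Pi_G(t(1))\le(4/3)^{1/6}\,[h(1/2)-h(1)]<0.002.$$
So $q=1$ for $\kappa\in[0.002,1/4)$, and Corollary 2 gives $R=(1-p^2)/2$ on that range.

| $\kappa$ | Rejection rate | Rejection rate of the amoral twin |
|---|---|---|
| 0 | 6.53% | 6.53% |
| 0.002 | 6.35% | 6.57% |
| 0.22 | 9.79% | 10.33% |

Rejections first fall and later rise above their initial level. The restriction to small morality in Proposition 3 therefore cannot be dropped, and the range in which rejections fall can be narrow.

## 5 Conclusions

In JR's model, morality raises standards and also makes individuals compete for the right to act on them. Under Assumption 2, the second effect never adds rejections. With common morality and regular spite, it yields a unique equilibrium in which offers are bids. Near a nondegenerate amoral benchmark, it dominates the first effect.

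I have not proved uniqueness for general joint distributions of spite and morality. The analysis also relies on divisible offers and threshold strategies, both taken from JR. A responder who could accept his own offer while rejecting higher ones would have no reason to bid.

## Appendix A: Mathematical proofs

For $x<w/2$, let
$$U^+_{a,k}(x)=\lim_{y\downarrow x}U_{a,k}(y)=U_{a,k}(x)+\ell_a(x)H(\{x\}).$$
An individual's equilibrium payoff is at least $U^+_{a,k}(x)$. It is also at least $\Pi_F(x)$, since he can play $(x,t)$. Nondecreasing right-continuous functions are upper semicontinuous, and hence so are $\Pi_F$, $\Pi_G$ and $U^+_{a,k}$.

***Proof of Lemma 1.*** Optimality gives $U_{a',k'}(x)\ge U^+_{a',k'}(x)$. Since $\ell_{a'}(x)>0$, part 1 follows.

For each rational $y$, the set $\{x<y:H([x,y))=0\}$ is $H$-null. After discarding a null set of individuals, we may therefore assume $H([x,y))>0$ for all $y>x$. For $a<a'$, we have $\ell_a\le\ell_{a'}$, with strict inequality below the standard of $a'$. That standard exceeds $x$, so
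$$\int_{[x,y)}\ell_a\,dH<\int_{[x,y)}\ell_{a'}\,dH\qquad\text{for all }y>x.$$
This proves part 2. Since $S$ is nondecreasing, it also gives
$$U_{a,k}(y)-U_{a,k}(x)<U_{a',k'}(y)-U_{a',k'}(x)\le0.\qquad\blacksquare$$

***Proof of Lemma 2.*** Let $z$ maximize $\Pi_F+k_0S=U_{0,k_0}$. Constrained individuals have $a'>0$. By Lemma 1(3) with $a=0$, none offers less than $z$. By Lemma 1(1), those offering $z$ have mass zero. Hence $F(z)=G(z)$ by (3). Since $F\ge G$ everywhere, the maxima and maximizers coincide.

If $z$ is unique and $x<z$, then $U_{a,k}(x)<U_{a,k}(z)$, because $(k-k_0)S-L_a$ is nondecreasing. $\blacksquare$

***Proof of Proposition 1.*** Parts 1 and 2 follow from Lemma 2 with $k_0=0$, since a hypocrite must maximize $\Pi_F$.

For part 3, responders with $t\le x_s$ accept every equilibrium offer. These matches have probability $G(x_s)$. When two consistent individuals with standards above $x_s$ meet, they agree whenever the proposer's offer is at least the responder's own offer. By symmetry, these further matches have probability at least $\sigma^2/2$. This gives (4).

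It remains to prove existence. Let $T$ be the support of $(a,k)$. Describe an individual by $\zeta=(a,k,x,e)\in T\times X\times\{0,1\}$. His offer is $x$, and his threshold $\tau(\zeta)$ is $t$ if $e=0$ and $\min\{x,t\}$ if $e=1$. The map $\tau$ is continuous. Let $\mathcal M$ be the convex, weakly compact set of distributions of $\zeta$ with the given type marginal.

*Step 1: Smoothed games.* Let $\phi_n(y)=\min\{1,\max\{0,1+ny\}\}$, and define the jointly continuous payoff
$$u_n(\zeta;\mu)=v(w-x)\int\phi_n(x-\tau(\zeta'))\,d\mu(\zeta')+e\Big[kS(x)-\int\phi_n(x'-x)\ell_a(x')\,d\mu(\zeta')\Big].$$
The correspondence $\mu\mapsto\arg\max_{\nu\in\mathcal M}\int u_n(\zeta;\mu)\,d\nu$ has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point (Glicksberg, 1952). Call it $\mu_n$. Comparison with a measurable selection of best responses shows that $\mu_n$-almost every point is a best response. By continuity, every point of its support is one.

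Pass to a subsequence with $\mu_n\to\mu$, and let $F$ and $H$ be induced by $\mu$. Put
$$u(\zeta)=\Pi_F(x)+e[kS(x)-L_a(x)],\qquad u^+(\zeta)=u(\zeta)+e\,\ell_a(x)H(\{x\}),$$
and let $V(a,k)=\sup_{x,e}u$. Then $u\le u^+\le V$, because $u^+$ is the right limit of $u$ for $x<w/2$ and equals $u$ at $w/2$.

*Step 2: Limits of best responses.* Suppose that $\zeta_n\in\operatorname{supp}\mu_n$ and $\zeta_n\to\zeta$. The smoothed payoff from deviating to $(y,e')$ converges to $u(a,k,y,e')$ if $y$ is an atom of neither $F$ nor $H$. The same holds if $y=w/2$. These deviations approach $V(a,k)$, so
$$\liminf u_n(\zeta_n;\mu_n)\ge V(a,k).\tag{8}$$
Fix $\rho>0$. For large $n$, the first integral in $u_n(\zeta_n;\mu_n)$ is at most $\mu_n(\tau\le x+\rho)$. The second is at least $\int_{\{x'>x+\rho\}}\ell_{a_n}(x')\,d\mu_n$. Using weak convergence and then letting $\rho\downarrow0$ gives
$$\limsup u_n(\zeta_n;\mu_n)\le u^+(\zeta).\tag{9}$$
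Each point of $\operatorname{supp}\mu$ is the limit of such a sequence. Hence $u^+=V$ on $\operatorname{supp}\mu$.

*Step 3: No ties.* Suppose that $u<u^+$ with positive probability. Since $H$ has countably many atoms, there are $x^\circ$, $\eta>0$ and $\beta>0$ with
$$\mu(e=1,\ x=x^\circ,\ t>x^\circ+\eta)=4\beta.$$
The sets $O_j=\{e=1,\ |x-x^\circ|<1/j,\ t>x^\circ+\eta\}$ are open. So $\mu_{n_j}(O_j)\ge2\beta$ along a subsequence. Choose $\zeta_j\in O_j\cap\operatorname{supp}\mu_{n_j}$ whose offer is at or below a median offer in $O_j$. Along a further subsequence $\zeta_j\to\zeta$, with $x=x^\circ$ and $t\ge x^\circ+\eta$.

A mass of at least $\beta$ in $O_j$ offers at least as much as $\zeta_j$. This mass eventually lies below $x^\circ+\rho$, so it was not counted in deriving (9). Counting it improves the bound to $u^+(\zeta)-\beta\ell_a(x^\circ)<V(a,k)$, which contradicts (8).

Thus $u=V$ almost everywhere. The strategy $(x,\tau(\zeta))$ yields at least $u(\zeta)$. No strategy yields more than $V$, by the dominance argument in Section 2.2. So $\mu$ induces an equilibrium. $\blacksquare$

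***Proof of Proposition 2.*** An equilibrium exists by Proposition 1. It suffices to show that every equilibrium has the stated form and that at most one pair $(q,\xi)$ meets the stated conditions.

By Lemma 2, $m$ uniquely maximizes $W_F$, and
$$W_F(m)=W_G(m)\ge\Pi^*+kS(x_s)>\Pi^*.$$
So everyone with $t\le m$ plays $(m,t)$, which settles the case $p=1$. Suppose $p<1$. Since $p\ge G(x_s)>0$, we have $t(p)=m$ and $H(\{m\})>0$. By Lemmas 1 and 2, all constrained offers exceed $m$.

**Claim 1:** *No individual with $t>m$ is unconstrained.*

Suppose that such an individual, of type $a$, offers $z\ge t$. Consider a constrained individual with offer $x<z$ and standard above $z$. He has $a'>a$, so Lemma 1(3) contradicts the optimality of $z$. Together with Lemma 1(1) and (3), this gives $F(z)=G(z)$. Hence $W_G(z)=W_F(z)\ge\Pi^*$.

Optimality of $z$ also gives, as $y\uparrow z$,
$$W_G(y)-W_G(z)\le W_F(y)-W_F(z)\le\ell_a(y)H([y,z))=o(z-y).$$
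The last step holds because $\ell_a$ is Lipschitz near $z$, $\ell_a(z)=0$ and $H([y,z))\to0$. So $W_G$ cannot have a negative left derivative at $z$, contrary to Assumption 3.

**Claim 2:** *For some $q\in(p,1]$, ranks in $(p,q)$ are constrained and ranks above $q$ are hypocrites.*

Let a constrained type $a'$ offer $x$, and let $a<a'$. Lemma 1(2) gives $U_{a,k}(x)>U_{a',k}(x)\ge\Pi^*$. So type $a$ is not a hypocrite, and a cutoff $q\in[p,1]$ exists. If $q=p$, no offers exceed $m$. Then $U^+_{a,k}(m)=W_F(m)>\Pi^*$ for every $a$, and the hypocrites would deviate.

**Claim 3:** *Constrained offers are given by a continuous, strictly increasing solution of (5).*

By Lemma 1(3), a higher constrained rank never offers less than a lower one. So offers are given by a nondecreasing function $\xi$ on a set $E$ of full measure in $(p,q)$. By Lemma 1(1), $\xi$ is strictly increasing. Above $m$, the measure $H$ is the image of Lebesgue measure under $\xi$.

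For $r\in E$, lower ranks accept $\xi(r)$ and higher constrained ranks reject it. Hypocrites reject it too, since their thresholds exceed $t(r)>\xi(r)$. Hence $F(\xi(r))=r$. Define
$$B(r,x)=r\,v(w-x)+kS(x),\qquad \omega(r)=W_F(\xi(r))=B(r,\xi(r)).$$
For $r<r'$ in $E$, neither rank gains by imitating the other, so
$$\int_r^{r'}\ell_{a(r)}(\xi(s))\,ds\le\omega(r)-\omega(r')\le\int_r^{r'}\ell_{a(r')}(\xi(s))\,ds.$$
Sum over finer and finer partitions with points in $E$. Since $(s,x)\mapsto\ell_{a(s)}(x)$ is uniformly continuous,
$$\omega(r)-\omega(r')=\int_r^{r'}\ell_{a(s)}(\xi(s))\,ds.$$
Comparison with $U^+_{a(r),k}(m)$ gives $W_G(m)-O(r-p)\le\omega(r)\le W_G(m)$. So (5) holds on $E$. Extend $\omega$ continuously to $[p,q]$ by the right side of (5).

For $x>m$, we have $B(p,x)\le W_G(x)<W_G(m)=B(p,m)$. Being concave, $B(p,\cdot)$ is strictly decreasing on $[m,w/2]$. The same then holds for $B(r,\cdot)$ whenever $r\ge p$. Each one-sided limit of $\xi$ at $r\in[p,q]$ solves $B(r,x)=\omega(r)$, which has at most one solution in $[m,w/2]$. Thus $\xi$ extends continuously to $[p,q]$, with $\xi(p)=m$ and $\xi(r)\le t(r)$.

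**Claim 4:** *$\omega>\Pi^*$ on $[p,q)$, and $\omega(q)=\Pi^*$ if $q<1$.*

A constrained rank $r$ obtains at least $\Pi^*$ and at most $\omega(r)$. Hence $\omega(q)\ge\Pi^*$. The integrand in (5) is positive on $E$, so $\omega$ is strictly decreasing. If $q<1$, a hypocrite could offer $\xi(r)$ consistently and obtain $\omega(r)-O(q-r)$. Letting $r\uparrow q$ in $E$ gives $\omega(q)\le\Pi^*$.

Finally, take two pairs that meet the stated conditions, with right sides $\omega_1$ and $\omega_2$ in (5). Where $\omega_1>\omega_2$, monotonicity of $B$ gives $\xi_1<\xi_2$. Since $\ell_a$ is nonincreasing, $\omega_1'\le\omega_2'$ there. By symmetry, $(\omega_1-\omega_2)^2$ is nonincreasing on the common domain. It vanishes at $p$, so the solutions agree there. The stopping rule then forces $q_1=q_2$. $\blacksquare$

***Proof of Corollary 1.*** Here $S=w$, so $m=x_s$. Since $\xi\le t$, the integrand in (5) is $a(w-2\xi)-\xi$. Equation (5) shows that $\xi$ is continuously differentiable. Differentiating gives $r\xi'=(1+a)(w-2\xi)$, whose solution is (6).

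If $\kappa>1/3$, offering $w/2$ yields $w/2+kw>w$, so no one is a hypocrite. Among consistent strategies, $k$ enters (2) only through the constant $kw$. Any equilibrium therefore remains one when every $k$ is replaced by $1$ and $a$ is held fixed. Proposition 2 determines the strategies as functions of $a$, and Proposition 1 gives existence. $\blacksquare$

***Proof of Corollary 2.*** The offers $m$, $\xi(r)$ and $x_s$ are accepted with probabilities $p$, $r$ and $G(x_s)$. Hence
$$R=p(1-p)+\int_p^q(1-r)\,dr+(1-q)(1-G(x_s)),$$
which is (7). If $q=1$, then $d=1-p$ and $R=d-d^2/2$. Since $\Pi^*\ge v(w/2)$, concavity gives $p\ge G(x_s)\ge v(w/2)/v(w)\ge1/2$. So $d\le1/2$ and $R\le3/8$. $\blacksquare$

***Proof of Proposition 3.*** Since $G_0$ is continuous, $G\to G_0$ uniformly as $\varepsilon\to0$. On a fixed neighborhood of $x_0$,
$$G(x)-G_0(x)=-\mathbb E\int_{(1-\varepsilon\theta)\psi(x)}^{\psi(x)}f(\alpha\mid\theta)\,d\alpha .$$
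Uniformly there, this difference and its first derivative are $O(\varepsilon)$, and its second derivative is $o(1)$. Thus, for small $\varepsilon$, Assumption 2 holds and
$$x_s=x_0+O(\varepsilon),\qquad 1-G(x_s)=R_0+O(\varepsilon).\tag{10}$$

*Part 1.* Fix $\eta>0$, to be chosen below. Let $\delta=\eta\varepsilon^{1/3}$, $J=[x_s,x_s+\delta]$ and $\bar k=\varepsilon/(1-\varepsilon)$. Everyone has $k\le\bar k$. Take any equilibrium. Constants $C$ depend only on the primitives, once $\varepsilon$ is small.

Since $\Pi_F\le\Pi^*$,
$$F(x)-G(x)\le\frac{\Pi^*-\Pi_G(x)}{v(w/2)}\le C\delta^2\qquad(x\in J).\tag{11}$$
For $t\in J$, consider a hypothetical individual with standard $t$ and weight $\bar k$. Define
$$\Phi(t)=\max_{x\in J}U^+_{\psi(t),\bar k}(x),$$
and let $z$ be a maximizer. I claim that $H((z,t))\le C\delta^2$, where the interval is empty if $z\ge t$.

Anyone offering $y\in(z,t)$ is consistent, since $y>x_s$. Suppose that his type $(a',k')$ has $a'<a=\psi(t)$. Then
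$$U^+_{a,\bar k}(y)-U^+_{a,\bar k}(z)\le0\le U_{a',k'}(y)-U^+_{a',k'}(z).$$
Since $k'\le\bar k$, this implies $\int_{(z,y]}\ell_a\,dH\le\int_{(z,y)}\ell_{a'}\,dH$. But $\ell_a>\ell_{a'}$ on $(z,y]$, so $H((z,y])=0$. Such offers $y$ form an $H$-null set.

As $G$ is continuous at $t$, almost everyone offering in $(z,t)$ therefore has a standard above $t$. These individuals are constrained and are counted in (3) at $t$. The claim follows from (11).

For $t<t'$ in $J$, using $z$ as a candidate in $\Phi(t')$ gives
$$\Phi(t)-\Phi(t')\le\int_{(z,t')}\big(\ell_{\psi(t')}-\ell_{\psi(t)}\big)\,dH\le C(t'-t)\big[\delta^2+H([t,t'))\big].$$
Sum over a partition starting at $x_s$. The terms involving $H$ total at most $C$ times the mesh, so they vanish as the partition is refined. Since $\Phi(x_s)\ge\Pi^*+\bar kS(x_s)$,
$$\Phi(t)\ge\Pi^*+\bar kS(x_s)-C\delta^3\qquad(t\in J).$$
An actual individual with standard $t\in J$ and weight $k$ therefore obtains at least
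$$U^+_{\psi(t),k}(z)=\Phi(t)-(\bar k-k)S(z)\ge\Pi^*+k\,v(w)-C\varepsilon\delta-C\delta^3.$$

Choose $\theta_0>0$ with $\Pr(\theta\ge\theta_0)>0$, and then $\eta$ with $C\eta^3<\theta_0v(w)/2$. Since $k\ge\varepsilon\theta$, the last bound exceeds $\Pi^*$ for small $\varepsilon$ whenever $\theta\ge\theta_0$. So all individuals with $\theta\ge\theta_0$ and $t\in(x_s,x_s+\delta]$ are consistent. Because $f>0$, their mass is at least a fixed positive multiple of $\delta$. Inequality (4) and (10) now give the result.

*Part 2.* As $\kappa\to0$, the set $\{W_G\ge\Pi^*\}$ shrinks to $x_0$, and $W_G$ is strictly concave on a fixed neighborhood of $x_0$. So Assumption 3 holds for small $\kappa$, with $m=x_0+O(\kappa)$ and $p=G_0(x_0)+O(\kappa)<1$. Proposition 2 applies.

Let $I(r)$ be the integral in (5), and let $v_0=v(w-x_0)$. Since $B(r,t(r))=W_G(t(r))$,
$$B(r,\xi(r))-B(r,t(r))=W_G(m)-W_G(t(r))-I(r).\tag{12}$$
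Write $o(1)$ for terms that are uniformly small when $\kappa$ and $r-p$ are small. We have $m\le\xi(r)\le t(r)$ and $t(r)-m=(1/g+o(1))(r-p)$. The first-order condition at $x_0$ is $G_0(x_0)v'(w-x_0)=v_0g$. The mean value theorem and Taylor's theorem give
$$\begin{aligned}B(r,\xi(r))-B(r,t(r))&=(v_0g+o(1))\,(t(r)-\xi(r)),\\ W_G(m)-W_G(t(r))&=\big(c/(2g^2)+o(1)\big)(r-p)^2,\\ I'(r)=D(\xi(r))\big[\psi(t(r))-\psi(\xi(r))\big]&=(\lambda+o(1))\,(t(r)-\xi(r)).\end{aligned}\tag{13}$$
Since $I\ge0$, these relations and (12) first show that $t(r)-\xi(r)=O((r-p)^2)$ and $I(r)=O((r-p)^3)$. Substituting back into (12) and integrating,
$$I(r)=\Big(\frac{\lambda c}{6v_0g^3}+o(1)\Big)(r-p)^3.\tag{14}$$

On $[p,q]$ we have $I\le W_G(m)-\Pi^*$. This bound lies between $kS(x_s)$ and $kS(m)$, so it is asymptotic to $\kappa S(x_0)$. By (14), $q-p\to0$. Hence $q<1$ for small $\kappa$, and $I(q)=W_G(m)-\Pi^*$.

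Now (14) gives $d\sim g\gamma\kappa^{1/3}$. Also, $\xi(q)=t(q)-O(d^2)$, so $\xi(q)-x_0\sim\gamma\kappa^{1/3}$. Finally, (7) and (10) give $R=R_0+O(\kappa)-d^2/2$. $\blacksquare$

***Proof of Corollary 3.*** Here $t=wa/(1+2a)$, so $dt/d\log a=wa/(1+2a)^2\le w/8$. The mean standard therefore rises by at most $\kappa w/8+o(\kappa)$.

By (13), and since $\lambda=w/(w-2x_0)$, the mean threshold falls short of the mean standard by
$$\int_p^q(t(r)-\xi(r))\,dr\sim\frac{I(q)}{\lambda}\sim(w-2x_0)\,\kappa.$$
If $x_0<7w/16$, then $w-2x_0>w/8$, and the shortfall dominates. $\blacksquare$
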